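# The Price of Few Standbys for Stateful Services in Mobile Edge Clouds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stateful services in mobile edge clouds can be protected by hot standbys that share spare capacity. Surviving $k$ node failures takes at least $k$ standbys per service, and for $k=1$ further standbys save nothing. We ask what a limit on the number of standbys costs for larger $k$. We use the dimensioning and placement model of Zhao and Dán, in which idle standbys are free, and extend it to $k$ failures. We prove that, in the worst case over node capacities, energy costs and latency constraints, allowing only $k$ standbys raises the optimal energy consumption by a factor $(1+o(1))\,k/\log_2 k$ as $k\to\infty$. The factor is asymptotically the same for every larger limit that depends only on $k$. For $N$ services it persists up to $N^{\gamma_k/\log\log N}$ standbys, for some $\gamma_k>0$. The upper bound is attained by a polynomial-time conversion of any given resilient design, and the lower bound needs no complexity assumption.**

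## I. Introduction

Mobile edge computing (MEC) places virtualized services (VSs) close to the processes that they monitor or control. Many of these VSs keep state that has to outlive a node failure. A common remedy is to stream the state to a hot standby on another node. An idle standby needs few resources, so many standbys can share the same spare capacity.

Zhao and Dán [1] built this mechanism into the joint resource dimensioning and placement (RDP) problem. They plan for one node failure and give each stateful VS one standby. This loses nothing, because only one failure scenario displaces a given VS. The obvious extension to $k$ failures gives each VS $k$ standbys. However, the best node for a displaced VS now depends on which other VSs are displaced with it, and it can only resume where its state is already present. Additional standbys could therefore replace additional hardware.

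In this paper we determine how much can be saved in this way. Let $R(k,d)$ be the worst-case ratio between the optimal energy consumption with at most $d$ standbys per VS and that with no limit. Replicating every node shows that $R(k,d)\le k+1$ for $d\ge k$, and we know of no other earlier bound. All logarithms are to base 2.

**Theorem 1.** *As $k\to\infty$, uniformly over all finite $d\ge k$,*
$$R(k,d)=\left(1+O\!\left(\frac{\log\log k}{\log k}\right)\right)\frac{k}{\log k}.$$

Thus $k$ well-placed standbys always gain a logarithmic factor over the replication bound. In the worst case, $2^k$ standbys, or a number polylogarithmic in the number of VSs, gain asymptotically no more. The instances that show this are large, and have a general backhaul and very unequal node capacities. We show that unequal capacities are necessary.

Section II discusses earlier work, and Section III defines the model. Section IV proves the lower bound, and Section V gives the matching algorithm. Section VI treats bounded capacities, and Section VII concludes.

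## II. Related Work

Nearest to our setting are works on shared backup in clouds. Besides [1], Couto et al. [2] optimize the placement of shared backup servers, and Yeow et al. [3] dimension redundant nodes for a reliability target. In capacitated fault-tolerant center problems [4], [5] several servers may fail, but a displaced client may use any server that is close enough. This corresponds to $d=\infty$ in our model.

The comparison of sparse and unrestricted assignment is also the subject of process flexibility. Sparse expanders perform almost as well as full flexibility [6], and sparse designs have been studied under disruptions [7]. Those works measure served demand for given capacities. We require full service and measure the cost of capacity, under arbitrary eligibility constraints.

Methodologically, we are closest to fault-tolerant sparsification. For single-source reachability under $k$ failures, $2^k$ incoming edges per vertex suffice [8]. Theorem 1 shows that capacitated assignment admits no such bound, even approximately. For matchings under $f$ edge failures, Assadi and Bernstein [9] obtain a $(3/2+\epsilon)$-approximation with $O(n+f)$ edges. Their lower bound follows Goel, Kapralov and Khanna [10], who use Ruzsa–Szemerédi graphs. These barriers are constant factors in matching size, whereas ours grows with the number of failed nodes.

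We borrow three ideas. Inner products with nearly orthogonal directions come from the Ruzsa–Szemerédi construction of Fischer et al. [11], as does the form $N^{\Omega(1/\log\log N)}$. The parity condition in Section IV-B is adapted from mod-2 homology covers of graphs [12]. Following a solution only through the failures that hit it, as in Section V-A, is a standard device in sensitivity oracles [13].

## III. System Model and Problem Formulation

### A. Edge Computing Infrastructure

A *class* $c$ is a pair of a location and a hardware type. Any number of nodes of each class may be opened. Each has integer capacity $\omega_c\ge1$ and base energy consumption $p_c\ge0$. We write $\omega_v$ for the capacity of node $v$.

A VS is *eligible* at the classes that meet its latency requirement, and all its instances must be on nodes of such classes. Any eligibility relation can occur. To realize one, give each class its own location and each VS its own base station. Join the eligible pairs by links of latency 1, and set all latency requirements to 1.

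### B. Virtualized Services and Availability

There are $N$ VSs, of the three kinds considered in [1].

- A *stateless* VS has one primary instance.
- A *critical* VS has $k+1$ primary instances on distinct nodes.
- A *stateful* VS $f$ has one primary instance, and standbys on a set $A_f$ of other nodes.

A primary uses one unit of capacity, and an idle standby uses none. A *design* specifies the open nodes and the placement of all instances, subject to the capacities. The capacity not used by primaries is *spare*.

When a set $K$ of nodes fails, the stateful VSs with their primary in $K$ are *displaced*. A design is *$k$-resilient* if, for every $K$ with $|K|\le k$, each displaced VS $f$ can be assigned to a node of $A_f\setminus K$ without exceeding any spare capacity. The assignment may depend on all of $K$.

### C. Energy Consumption and Problem Formulation

The energy of a design is the sum of $p_c$ over its open nodes, plus an execution energy $p_{f,c}\ge0$ for each primary of a VS $f$ in class $c$. Let $\mathrm{Opt}_{k,d}$ be the least energy of a $k$-resilient design with $|A_f|\le d$ for all $f$. The case $k=d=1$ is the RDP problem of [1]. We define
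$$R(k,d)=\sup\ \mathrm{Opt}_{k,d}/\mathrm{Opt}_{k,\infty},$$
where the supremum is over feasible instances with $\mathrm{Opt}_{k,\infty}>0$.

**Lemma 1.** *In a $k$-resilient design every stateful VS has at least $k$ standbys. Moreover, $\mathrm{Opt}_{1,1}=\mathrm{Opt}_{1,\infty}$ and $\mathrm{Opt}_{k,k}\le(k+1)\,\mathrm{Opt}_{k,\infty}$.*

*Proof.* A VS with fewer standbys could lose all its instances. For $k=1$, keep only the standby that is used when the primary's node fails. For general $k$, open $k$ extra copies of every node, and put the standbys of each VS on the copies of its primary's node. □

## IV. Lower Bound Analysis

This section proves the following result.

**Proposition 1.** *Let $k\ge2$, and let $s$ be the least integer with $\binom{s}{\lfloor s/2\rfloor}\ge45(k+1)$. There are $\gamma_k>0$ and instances with arbitrarily large $N$ such that*
$$\mathrm{Opt}_{k,d}\ \ge\ \frac{k}{s+1}\,\mathrm{Opt}_{k,\infty}\ >\ 0\qquad\text{for all } k\le d\le N^{\gamma_k/\log\log N}.$$

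The VSs of our instance come in groups, and the groups form lines in many directions. The failure of $s$ large nodes displaces all groups of a line. These groups compete for the same small nodes, unless they have standbys suited to the direction of the line. A few standbys suit only a few directions. A design with few standbys must then buy either about $k/s$ times as many large nodes, or many more small ones.

### A. Nearly Disjoint Directions

The directions are words of a binary code. We identify a word with its support, and write $[m]=\{1,\dots,m\}$.

**Lemma 2.** *Let $1/\epsilon$ be a positive integer. There is an integer $\kappa=\kappa(\epsilon)$ with the following property. For all $w\ge5$ and $m=\kappa w$, some linear code $\mathcal C\subseteq\mathbb F_2^m$ has minimum distance greater than $w/2$ and contains $t=2^w$ words $V_1,\dots,V_t$ of weight $w$. Furthermore, every $Z\subseteq[m]$ with $|Z|\le w$ satisfies $|Z\cap V_i|>\epsilon w$ for fewer than $2/\epsilon$ indices $i$.*

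The proof is deferred to the appendix.

### B. Construction of the Instance

Let $\mathcal S$ be the family of all $\lfloor s/2\rfloor$-element subsets of $[s]$, and put
$$r=|\mathcal S|,\qquad h=k^{2s},\qquad q=4h,\qquad \epsilon=\frac1{3qrh}.$$
These numbers depend only on $k$. For a large integer $a$, let $M=qa$ and $w=2M+1$. Take $m$, $\mathcal C$ and $V_1,\dots,V_t$ from Lemma 2. Note that $w$ is odd and that
$$h\epsilon w\le a/r. \tag{1}$$
All matrices below have rows indexed by $\mathcal S$ and columns indexed by $[m]$.

**Groups.** A *group* is a 0/1 matrix $g$ whose rows belong to $\mathcal C$, sum to $V_1$ modulo 2, and include exactly one row of odd weight. Let $B(g)\in\mathcal S$ index that row, and let $\Gamma$ be the set of groups. Distinct groups differ in more than $w/2>M$ entries.

**Large classes.** For $j\in[s]$, let $g^{(j)}$ consist of the rows of $g$ whose index does not contain $j$. The *large classes of $g$* are the pairs $(j,g^{(j)})$ with $j\in B(g)$.

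These classes determine $g$. Indeed, they reveal $B(g)$. Every other member of $\mathcal S$ omits some $j\in B(g)$, so they reveal every other row. The remaining row follows from the row sum.

**Lines.** Fix a *direction* $i\in[t]$ and a group $g$. Adding $V_i$ modulo 2 to row $B(g)$ gives a matrix $z$ whose rows all have even weight. Adding $V_i$ modulo 2 to row $B$ of $z$ gives a group $g_B$ with $B(g_B)=B$. We call $L=\{g_B:B\in\mathcal S\}$ a *line* of direction $i$ with center $z$.

Every $g_B$ produces the same $z$, so the lines of direction $i$ partition $\Gamma$ into sets of size $r$. For $j\in B$ we have $g_B^{(j)}=z^{(j)}$. Hence the groups of $L$ together have only $s$ large classes. We denote the set of these classes by $\Lambda(L)$.

**Small classes.** Let $Y$ be the set of matrices over $\mathbb Z_M$. For $y\in Y$ and an integer matrix $u$, let $\langle y,u\rangle\in\mathbb Z_M$ be their entrywise inner product. Divide $\mathbb Z_M$ into $q$ *arcs* of $a$ consecutive residues, and let $I(y,g)$ be the arc containing $\langle y,g\rangle$. There is a *small class* $(y,I)$ for every $y\in Y$ and every arc $I$.

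**Services.** A *step* is a matrix with entries in $\{-1,0,1\}$, at most $M$ of them nonzero. For each $(g,x)\in\Gamma\times Y$ we create $k$ stateful VSs of *type* $(g,x)$. They are eligible at

- the large classes of $g$, and
- the small classes $(y,I(y,g))$ for which $y-x$ is a sum of $h$ steps.

Thus $N=k|\Gamma||Y|$. Large classes have capacity $N$, and small classes have capacity 1.

**Energy.** Consider a line $L$ of direction $i$ with center $z$. The integer matrix $u_B=g_B-z$ has entries $\pm1$ in row $B$ at the columns $V_i$, and zeros elsewhere. Write $\|\cdot\|$ for the cyclic distance from 0 in $\mathbb Z_M$, and define
$$X_L=\{x\in Y:\|\langle x,u_B\rangle\|\le a\ \text{ for all }B\},$$
$$Y_L=\{y\in Y:\|\langle y,u_B\rangle\|\le a+a/r\ \text{ for all }B\},$$
$$\Sigma(L)=\{(y,I(y,g)):y\in Y_L,\ g\in L\}.$$
For uniformly random $x$, the $r$ residues $\langle x,u_B\rangle$ are independent and uniform. Therefore $|X_L|$ is the same for all lines, namely
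$$n_0=\Big(\frac{2a+1}{M}\Big)^r|Y|\ \ge\ q^{-r}|Y|, \tag{2}$$
and $|Y_L|\le(1+1/r)^rn_0\le3n_0$. For $y\in Y_L$, all residues $\langle y,g_B\rangle$ are within distance $2a$ of $\langle y,z\rangle$, so they meet at most five arcs. Hence
$$|\Sigma(L)|\le15n_0. \tag{3}$$

Choose a *random line* $L$ by picking a uniform direction, and then a uniform line of that direction. All execution energies are zero. We set
$$p_c=\frac{\Pr[c\in\Lambda(L)]}{k+1}\ \text{ for large }c,\qquad p_c=\frac{\Pr[c\in\Sigma(L)]}{krn_0}\ \text{ for small }c.$$
If a design opens $n(\cdot)$ nodes in a set of classes, its energy is therefore
$$\mathbb E_L\left[\frac{n(\Lambda(L))}{k+1}+\frac{n(\Sigma(L))}{krn_0}\right]. \tag{4}$$

### C. Designs with Unlimited Standbys

**Lemma 3.** $\mathrm{Opt}_{k,\infty}\le(s+1)/(k+1)$.

*Proof.* Open one node in each large class and $3k$ nodes in each small class. Put each primary on an eligible large node, and put standbys on all other eligible nodes. By (3) and (4), the energy is at most $s/(k+1)+45/r\le(s+1)/(k+1)$.

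Let at most $k$ nodes fail. A displaced VS with a surviving eligible large node moves there. Every other displaced VS belongs to a group that has lost all its large nodes. Let $\mathcal G$ be the set of these groups. A group is determined by its large classes, so $|\mathcal G|\le k^s$, and $\mathcal G$ contains at most $h$ pairs.

For each pair $g,g'$ in $\mathcal G$, draw $\theta$ independently and uniformly from $\{0,\dots,M-1\}$. Form the step that agrees with $g-g'$ on its first $\theta$ nonzero entries and is zero elsewhere. Its inner product with $g-g'$ is $\theta$. Let $\delta$ be the sum of all these steps. Then, for every fixed $x$ and every pair, $\langle x+\delta,g-g'\rangle$ is uniform on $\mathbb Z_M$.

Call $y$ *separating* if the arcs $I(y,g)$, $g\in\mathcal G$, are distinct. Two residues in a common arc differ by one of $2a-1$ values. So for every $x$,
$$\Pr[x+\delta\text{ is not separating}]\le h\cdot\frac{2a}{M}=\frac12 .$$

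We first assign the VSs of the groups in $\mathcal G$ fractionally. For each separating $y$, a VS of type $(g,x)$ sends the fraction
$$\Pr[x+\delta=y\mid x+\delta\text{ is separating}]\le2\Pr[\delta=y-x]$$
to the class $(y,I(y,g))$. It is eligible there whenever this fraction is positive. Since $y$ is separating, each small class receives load from at most one group. Its load is thus at most $2k\sum_x\Pr[\delta=y-x]=2k$.

At least $2k$ nodes survive in every small class, and they host no primaries. By the integrality of bipartite flows, a feasible integral assignment exists. □

### D. Designs with Few Standbys

**Lemma 4.** *If $a$ is sufficiently large in terms of $k$, then $\mathrm{Opt}_{k,d}\ge k/(k+1)$ for all $k\le d\le2^{w/2}$.*

*Proof.* Fix a $k$-resilient design with at most $d$ standbys per VS. Let $f$ be a VS of type $(g,x)$. For each of its instances in a small class $(y,I)$, fix a representation of $y-x$ as a sum of $h$ steps. This gives at most $(d+1)h$ steps for $f$.

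Say that $f$ *covers* direction $i$ if one of these steps has more than $\epsilon w$ nonzero columns in $V_i$. A step has at most $M\le w$ nonzero columns. By Lemma 2, $f$ covers at most $2(d+1)h/\epsilon$ directions.

For a line $L$ of direction $i$, consider the $krn_0$ VSs of types $(g,x)$ with $g\in L$ and $x\in X_L$. Call those that do not cover $i$ *trapped*, and let $T(L)$ be their number.

Given its direction, a random line contains any fixed group with probability $r/|\Gamma|$. So the expected number of VSs of its groups that cover its direction is at most
$$N\cdot\frac r{|\Gamma|}\cdot\frac{2(d+1)h}{\epsilon t}=kr|Y|\,\frac{2(d+1)h}{\epsilon t}.$$
Using (2), $d\le2^{w/2}$ and $t=2^w$, we obtain for large $a$
$$\frac{\mathbb E_L[T(L)]}{krn_0}\ \ge\ 1-\frac{2(d+1)hq^r}{\epsilon t}\ \ge\ \frac k{k+1}. \tag{5}$$

Each step $\eta$ of a trapped VS satisfies $\|\langle\eta,u_B\rangle\|\le\epsilon w$ for all $B$. By (1), each of its instances in a small class $(y,I)$ has $y\in Y_L$. Hence all its instances lie in classes of $\Lambda(L)\cup\Sigma(L)$.

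Suppose that $n(\Lambda(L))\le k$, and let all these nodes fail. Every trapped VS must then run on its own unit-capacity node in $\Sigma(L)$, so $n(\Sigma(L))\ge T(L)$. If instead $n(\Lambda(L))\ge k+1$, we use $T(L)\le krn_0$. In both cases,
$$\frac{n(\Lambda(L))}{k+1}+\frac{n(\Sigma(L))}{krn_0}\ \ge\ \frac{T(L)}{krn_0}.$$
Taking expectations and applying (4) and (5) gives the claim. □

*Proof of Proposition 1.* Lemmas 3 and 4 give the ratio, and Lemmas 1 and 4 give $\mathrm{Opt}_{k,\infty}>0$. We have $M^{rm}\le N\le k(2M)^{rm}$, where $m=\kappa w$ and $M=(w-1)/2$. For fixed $k$ this means $\log N=\Theta(w\log w)$. Hence $2^{w/2}\ge N^{\gamma_k/\log\log N}$ for some $\gamma_k>0$ and all large $a$. □

The proof of Lemma 4 uses only the total number of standbys. The bound therefore also holds if $d$ limits the average number per VS.

## V. Standby Placement Algorithm based on Failover Chains

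We now convert an arbitrary $k$-resilient design, with node set $U$, into one with exactly $k$ standbys per stateful VS. In this section $s\ge2$ is any integer with $s^22^{s+1}<k$. We put
$$b=\lceil k/s\rceil,\qquad\Delta=s2^{s+1},$$
so that
$$b>\Delta\ge(s+1)(2^s+1). \tag{6}$$

### A. Failover Chains

Let $P\subseteq U$ with $|P|<s$. By resilience, all stateful VSs can be assigned to eligible nodes of $U\setminus P$, with at most $\omega_v$ of them on each node $v$. Fix one such assignment $\phi_P$ for each $P$.

The *chain* of a stateful VS $f$ is the sequence
$$v_1=\phi_\emptyset(f),\qquad v_{i+1}=\phi_{\{v_1,\dots,v_i\}}(f)\quad(1\le i<s).$$
Its $s$ nodes are distinct and eligible for $f$. We denote their set by $Q_f$.

**Lemma 5.** *Let $Z\subseteq U$ and $v\in U$. At most $2^{|Z|}\omega_v$ VSs have a chain that contains $v$ and in which all predecessors of $v$ belong to $Z$.*

*Proof.* Each such VS satisfies $\phi_P(f)=v$ for some $P\subseteq Z$. Each $P$ accounts for at most $\omega_v$ VSs. □

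Apply Lemma 5 with $Z=Q$ and a node $v\in Q$ of least capacity. It shows that at most $2^s\min_{v\in Q}\omega_v$ VSs have $Q_f=Q$.

### B. Placement Algorithm

Algorithm 1 spreads the standbys of each VS over copies of the nodes in its chain. Line 3 is possible by the preceding bound, and line 4 because $s(b-1)<k\le sb$.

---
**Algorithm 1: Standby placement**

1. Keep all nodes and primaries, discard all standbys, and compute the chains.
2. For each $v\in U$, open a *pool* of $b+\Delta$ new nodes of the class of $v$, in a fixed order.
3. For each chain set $Q$, split the VSs with $Q_f=Q$ into *batches* of size at most $\min_{v\in Q}\omega_v$. Label them with distinct vectors $\sigma\in\{0,1\}^Q$.
4. For each $Q$, fix integers $b_{Q,v}\in\{b-1,b\}$, $v\in Q$, that sum to $k$.
5. The *window* of batch $(Q,\sigma)$ at $v\in Q$ is the first $b_{Q,v}$ nodes of the pool of $v$ if $\sigma_v=0$, and the last $b_{Q,v}$ nodes otherwise.
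6. Give each VS a standby on all $k$ nodes in the windows of its batch.
---

Only the sets $P$ that occur as prefixes of chains are needed. There are at most $sN$ of them, and each $\phi_P$ is found by one bipartite matching computation. The running time is thus polynomial in $k$ and in the sizes of the instance and the given design.

**Lemma 6.** *The standby sets $A,A'$ of two distinct batches satisfy $|A\cup A'|\ge k+\Delta$.*

*Proof.* If the chain sets differ, some window of the first batch lies in a pool that the second does not use. This window has at least $b-1\ge\Delta$ nodes. If the chain sets agree, the labels differ at some $v$. The two windows at $v$ then have equal length, at least $\Delta$, and are offset by at least $\Delta$. In both cases $|A\setminus A'|\ge\Delta$. □

### C. Ratio Bound

**Proposition 2.** *Algorithm 1 returns a $k$-resilient design with exactly $k$ standbys per stateful VS. Its energy is at most $1+\lceil k/s\rceil+s2^{s+1}$ times that of the given design.*

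*Proof.* Each node gains $b+\Delta$ copies and no primary moves, which gives the energy bound.

Let at most $k$ nodes fail. If none of them is in $U$, no VS is displaced. We may therefore assume that at most $k-1$ pool nodes fail. We show that all stateful VSs, displaced or not, fit on their surviving standbys.

Call a window *weak* if at most $2^s$ of its nodes survive. Call a batch *exposed* if all its $s$ windows are weak. Two exposed batches would together have at most $2s2^s=\Delta$ surviving standby nodes, while Lemma 6 guarantees at least $\Delta+1$. So at most one batch is exposed. If there is one, at least one of its $k$ standby nodes survives, say $u$. By line 3 the whole batch fits on $u$. We assign it there and use $u$ for nothing else.

Let $Z$ be the set of nodes of $U$ whose pool contains a weak window. Each such pool has at least $b-1-2^s$ failed nodes. By (6),
$$(s+1)(b-1-2^s)=sb+b-(s+1)(2^s+1)\ge k .$$
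Since at most $k-1$ pool nodes fail, $|Z|\le s$.

Direct each remaining VS to the first node $v$ of its chain at which its window is not weak. All predecessors of $v$ in that chain belong to $Z$. By Lemma 5, at most $2^s\omega_v$ VSs are directed to $v$. Each of them has at least $2^s$ surviving standby nodes other than $u$ in the pool of $v$, with total capacity at least $2^s\omega_v$. Assigning these VSs one at a time therefore always finds a free unit. □

*Proof of Theorem 1.* For large $k$, the value $s=\lfloor\log k-3\log\log k\rfloor$ is admissible in Proposition 2, and $s2^{s+1}\le2k/\log^2k$. Applying Algorithm 1 to an optimal unrestricted design gives the required upper bound on $R(k,k)$, and $R(k,d)\le R(k,k)$.

For the lower bound, $\binom{s}{\lfloor s/2\rfloor}\ge2^s/(s+1)$ shows that the integer $s$ of Proposition 1 is $\log k+O(\log\log k)$. For any finite $d\ge k$, Proposition 1 applies once $N$ is large enough. □

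## VI. Results for Bounded Capacities

The instances of Section IV combine very large and very small nodes. We show that both size and heterogeneity are needed. Let $\omega$ and $\omega_0$ be the largest and the smallest capacity.

**Proposition 3.** $\mathrm{Opt}_{k,k\omega}=\mathrm{Opt}_{k,\infty}$.

*Proof.* In an optimal unrestricted design, delete all standbys on nodes without spare capacity. If a VS still has more than $k\omega$ standbys, keep any $k\omega$ and call the VS *trimmed*. After a failure, assign the displaced untrimmed VSs as in the original design. Then assign the displaced trimmed VSs one at a time.

A standby node of a trimmed VS $f$ is unavailable only if it has failed or has received another displaced VS. A failed node with spare capacity removes itself and displaces at most $\omega-1$ VSs. Any other failed node hosts no standby and displaces at most $\omega$ VSs. Since $f$ is itself displaced, at most $k\omega-1$ of its standby nodes are unavailable. □

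The next proof adapts the count used for backup centers of uniform capacity in [5].

**Proposition 4.** $\mathrm{Opt}_{k,k}\le2\big\lceil\sqrt{\omega/\omega_0}\,\big\rceil\,\mathrm{Opt}_{k,\infty}$.

*Proof.* Let $b=\lceil\sqrt{\omega/\omega_0}\,\rceil$. Replace each node of an optimal unrestricted design by $b$ working copies and $b$ backup copies. Distribute its primaries so that each working copy hosts at most $b\omega_0$. On each working copy, color the stateful VSs with $b$ colors, using each color at most $\omega_0$ times. A VS of color $i$ picks $k$ of its former standby nodes (Lemma 1), and places its standbys on their $i$-th backup copies.

Suppose that $j$ working copies and at most $k-j$ backup copies fail. At most $j\omega_0$ VSs of each color are displaced. Each has at least $j$ surviving standby nodes, with total capacity at least $j\omega_0$, and these nodes serve only its color. Greedy assignment therefore succeeds. □

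For example, the evaluation in [1] uses capacities between 2 and 16. There, $k$ standbys are within a factor 6 of unlimited standbys for every $k$.

## VII. Conclusion

We have determined the worst-case price of limiting the number of hot standbys under $k$ node failures. It is 1 for a single failure, and $(1+o(1))\,k/\log k$ as $k$ grows, for every limit $d\ge k$ that depends only on $k$. Algorithm 1 attains this bound from any given resilient design, using the minimum possible number of standbys. We have not determined the exact price for small $k\ge2$, or its true dependence on $\omega/\omega_0$. It would also be of interest to know whether the price is bounded by a constant when the backhaul is a tree.

## Appendix: Proof of Lemma 2

*Proof.* Let $\zeta=\epsilon^2/2$ and $\kappa=1+8^{1/\zeta}$, and define
$$\beta=2^w\sum_{j\le(1-\zeta)w}\binom mj .$$
At most $\beta$ words of weight $w$ share more than $\zeta w$ coordinates with a given word of weight $w$. Since $\zeta\le1/2$, there are also at most $\beta$ words of weight at most $w/2$. For $1\le j\le w$ we have $\binom m{j-1}\le\binom mj/(\kappa-1)$, and so
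$$\beta\le2^w\cdot2(\kappa-1)^{-\zeta w}\binom mw=2\cdot4^{-w}\binom mw .$$

Choose $\ell$ with $4\beta\le2^\ell<8\beta$, and let $\mathcal C$ be the kernel of a uniformly random binary $\ell\times m$ matrix. Each nonzero word lies in $\mathcal C$ with probability $2^{-\ell}$, and these events are pairwise independent. Call a word $V$ of weight $w$ *good* if

- $V\in\mathcal C$,
- no other codeword of weight $w$ shares more than $\zeta w$ coordinates with $V$, and
- $\mathcal C$ has no nonzero word of weight at most $w/2$.

Conditioning on $V\in\mathcal C$ and taking a union bound shows that $V$ is good with probability at least $2^{-\ell}(1-2\beta2^{-\ell})\ge2^{-\ell-1}$. The expected number of good words is thus at least $\binom mw/(16\beta)\ge4^w/32\ge2^w$. Fix a code with at least $2^w$ good words, and choose $V_1,\dots,V_t$ among them.

Finally, suppose that $Z$ meets $n=2/\epsilon$ of the $V_i$ in more than $\epsilon w$ coordinates each. By inclusion–exclusion,
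$$|Z|>n\epsilon w-\binom n2\zeta w\ge2w-w=w .$$
This proves the last claim. □
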